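# Stationary codes on the generalized Fano and non-Fano networks, and Lehmer's conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Fano network is known to be vector linearly solvable exactly in a prescribed set of characteristics $\{p_1,\ldots,p_l\}$, and the generalized non-Fano network exactly in the remaining ones. In this paper we ask what replaces the characteristic when the sources are i.i.d. with any finite distribution of entropy $H>0$, and the code is stationary. A stationary code is measurable and shift-invariant; it may be non-linear and may use the entire past and future. We require decoding with probability one, and entropy rate at most $H$ on every edge. We show that the generalized Fano network has such a solution if and only if $e^H$ is an integer whose prime factors lie in $\{p_1,\ldots,p_l\}$. For the generalized non-Fano network the primes play no role: it has such a solution if and only if $H$ is a finite or countable sum of logarithmic Mahler measures. In particular, it has one for the distribution $(\frac12,\frac14,\frac14)$ if and only if Lehmer's conjecture is false. Finally, we construct a network with eight uniform binary sources and binary edges which has a stationary solution if and only if Lehmer's conjecture is false.

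## I. Introduction

In network coding, the nodes of a network transmit functions of the data they receive [1]. Whether all demands can be met in this way may depend on the alphabet. The standard examples are the Fano and non-Fano networks, which Dougherty *et al.* used to show that linear codes are insufficient [2], [3]. For each integer $q\ge2$, Das and Rai [4] constructed a generalized Fano network $\mathcal F_q$ and a generalized non-Fano network $\mathcal N_q$. The first is vector linearly solvable exactly when the characteristic divides $q$, and the second exactly when it does not. Linear rates of these and related networks have been studied further in [5], [6].

The restrictions persist for non-linear block codes. Dougherty *et al.* [7] proved that the Fano network needs an alphabet whose size is a power of $2$, and the non-Fano network an alphabet of odd size. Hence their union has no block solution, although its capacity is $1$. Connelly and Zeger [8] proved that $\mathcal N_q$, which occurs in their work with different labels, needs an alphabet of size coprime to $q$.

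These results concern uniform messages cut into blocks. The other classical way to encode a random process is by a stationary code, which applies the same rule at every time [9]. Such a code has no block length, and it makes sense for non-uniform sources. We ask which i.i.d. sources the two networks can carry at full rate with stationary codes.

The two networks turn out to behave very differently. For $\mathcal F_q$ the primes dividing $q$ survive, as a condition on the entropy of the source. For $\mathcal N_q$ they disappear, and every uniform source can be carried. What remains is a condition involving Mahler measures. It holds for countably many entropies if Lehmer's conjecture [10] is true, and for all entropies if the conjecture is false. By joining two non-Fano networks to the M-network of [11], we also obtain an equivalence with Lehmer's conjecture in which all sources and edges are uniform and binary.

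The link between Lehmer's conjecture and the entropies of compact group automorphisms is due to Lind [12]; see also [13]. Our contribution is to show that the networks force such an automorphism to exist, with no assumption of linearity or continuity on the code. The main step, Lemma 3, is a stationary counterpart of results that extract finite groups from block solutions and from matroid representations [7], [8, Lemma 2.2], [14]. The closest work on stationary processes that we know is by Janvresse and de la Rue [15]. They consider three pairwise independent copies of a process, one being a continuous function of the other two. For maximal-entropy mixing shifts of finite type, they show that the entropy is then the logarithm of an integer. To our knowledge, the stationary solvability of $\mathcal F_q$ and $\mathcal N_q$ has not been considered before.

Section II gives the definitions and the facts we need from ergodic theory. Section III derives the group structure. Sections IV and V treat $\mathcal F_q$ and $\mathcal N_q$, Section VI presents the binary network, and Section VII concludes the paper.

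## II. Preliminaries

A network is a finite directed acyclic graph with sources and terminals. Fix a distribution $\pi$ on a finite alphabet, with entropy $H>0$; logarithms are natural. The sources generate independent i.i.d. processes with marginal $\pi$, indexed by $\mathbb Z$.

A *process* is a stationary two-sided sequence over a finite alphabet. The shift is denoted by $S$ and the entropy rate by $h$. We also use $h$ for the Kolmogorov–Sinai entropy of other factors of the sources. A *stationary coding* of $U$ is a process $V$ with $V_n=f(S^nU)$ for a Borel function $f$.

A *stationary code* assigns to each edge a stationary coding of the processes available at its tail. It is a *stationary solution* if

- every edge process has entropy rate at most $H$, and
- every demanded source is almost surely a stationary coding of the inputs of the terminal demanding it.

If $\pi$ is uniform and the edges use the source alphabet, the first condition is automatic. Stationary codes need not be causal or have bounded memory. On the other hand, they lack the common frame clock of a block code, so neither class of codes contains the other.

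For random variables we write $U\to V$ if $V$ is almost surely a Borel function of $U$, and $U\leftrightarrow V$ if this holds both ways. For jointly stationary processes, $U\to V$ means that $V$ is a stationary coding of $U$. The list $X$ with its $i$th member deleted is written $X_{-i}$. We often use the following rule:
$$
\text{if }(U,W)\to V\text{ and }W\text{ is independent of }(U,V),\text{ then }U\to V. \tag{1}
$$
Indeed, conditionally on $U$, the variable $V$ is both a function of $W$ and independent of $W$.

The logarithmic Mahler measure of a nonzero polynomial $f=c\prod_j(t-\alpha_j)\in\mathbb Z[t]$ is
$$m(f)=\log|c|+\sum_j\log\max(1,|\alpha_j|).$$
Lehmer's conjecture states that the positive values of $m$ are bounded away from $0$. Let $\mathcal M$ be the set of real numbers that are finite or countable sums of values of $m$.

By a *compact group* we mean a compact metrizable abelian group $G$ with its Haar probability measure. A continuous automorphism $\theta$ of $G$ makes the dual group $\widehat G$ a countable module over $R=\mathbb Z[t^{\pm1}]$, and every countable $R$-module arises in this way. We write $h(\widehat G)$ for the entropy of $\theta$. We use three known facts.

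**(A)** $\theta$ is ergodic if and only if no nonzero element of $\widehat G$ is fixed by a positive power of $t$. An ergodic $\theta$ is isomorphic to a Bernoulli shift [16], [17]. If its entropy is $H$, it is therefore isomorphic to our source, by Ornstein's theorem [18].

**(B)** For modules $\Lambda'\subseteq\Lambda$ we have $h(\Lambda)=h(\Lambda')+h(\Lambda/\Lambda')$. The entropy of an increasing union of modules is the supremum of their entropies. For a prime ideal $\mathfrak p$, the entropy $h(R/\mathfrak p)$ is $\infty$ if $\mathfrak p=0$, is $m(f)$ if $\mathfrak p=(f)\neq0$, and is $0$ otherwise [19], [20].

**(C)** Let $G$ be a compact abelian group of automorphisms of a standard probability space $\Omega$, acting ergodically. Then there is a measure isomorphism $\psi:\Omega\to G$ such that, for each $g$, $\psi(gy)=g+\psi(y)$ almost everywhere [21].

Fact (A) is our means of constructing solutions. If $\theta$ is ergodic with entropy $H$, each source can be regarded as a Haar-distributed element of $G$. Suppose that every edge carries a Haar-distributed element, and that encoding and decoding commute with $\theta$. Applying the inverse isomorphism on each edge gives a stationary solution *in which every edge has the same law as a source*. All our solutions are of this kind, so our theorems also hold under this stricter requirement on the edges.

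The following consequences are known [12], [13]; the last argument in the proof is from [22].

**Lemma 1.**

(a) *If an affine map $T(g)=\theta g+g_0$ of a compact group has finite entropy $\eta$, then $\eta=h(\widehat G)\in\mathcal M$. If also $qG=0$, then $e^\eta$ is an integer whose prime factors divide $q$.*

(b) *Every positive $\eta\in\mathcal M$ is the entropy of an ergodic automorphism of a compact group on which multiplication by each positive integer is invertible.*

(c) *If Lehmer's conjecture is false, then $\mathcal M=[0,\infty)$. If it is true, then $\mathcal M$ is the countable set of values of $m$, and $\frac32\log2\notin\mathcal M$.*

*Proof.* (a) The map $(g,g')\mapsto(g-g',g')$ conjugates $T\times T$ to $\theta\times T$. So $2\eta=h(\widehat G)+\eta$. Since $R$ is Noetherian, $\widehat G$ is the union of a chain of submodules whose successive quotients have the form $R/\mathfrak p$. Now (B) gives $\eta\in\mathcal M$. If $qG=0$, each $\mathfrak p$ contains a prime $p\mid q$, and contributes $\log p$ or $0$.

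(b) Write $\eta=\sum_jm(f_j)$ with each $f_j$ irreducible in $\mathbb Z[t]$ and $m(f_j)>0$. Replacing any constant factor $\pm p$ by $t-p$, we may assume that $f_j$ has a root $\alpha_j$. This root is neither zero nor a root of unity. Let $t$ act on $\bigoplus_j\mathbb Q(\alpha_j)$ as multiplication by $\alpha_j$ on the $j$th summand. That summand is the increasing union of the modules $\frac1{n!}\mathbb Z[\alpha_j^{\pm1}]\cong R/(f_j)$. By (A) and (B), the dual group has the required properties.

(c) Suppose there are $f_j$ with $0<m(f_j)<1/j$. From a given number subtract as many copies of $m(f_1)$ as possible, then as many copies of $m(f_2)$, and so on. The remainders tend to $0$.

If the conjecture is true, a convergent sum has finitely many nonzero terms, and $m(f)+m(f')=m(ff')$. Let $\alpha_1,\ldots,\alpha_k$ be the roots of $f$ outside the unit circle, with multiplicity. Then $e^{m(f)}=\pm c\,\alpha_1\cdots\alpha_k$. A Galois automorphism either permutes these roots and fixes this number, or strictly decreases its modulus. Since $2\sqrt2$ is conjugate to $-2\sqrt2$, it is not of the form $e^{m(f)}$. ∎

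## III. Group Structure of Stationary Solutions

Let $X$ be a list of $r$ independent processes, each of entropy rate $H$ and each a stationary coding of an i.i.d. process. Call a process *admissible* if it is a stationary coding of $X$ with entropy rate at most $H$. A *basis* is a list of $r$ admissible processes that together determine $X$.

**Lemma 2.**

(a) *The members of a basis are independent, and each has entropy rate $H$.*

(b) *Let $B'$ consist of $k$ members of a basis, and let $V$ be a list of $k$ admissible processes with $V\to B'$. Then $B'\to V$, and each member of $V$ has entropy rate $H$.*

*Proof.* We first recall an argument going back to Berg [23]: two stationary codings $U,V$ of an i.i.d. process with $h(U,V)=h(U)+h(V)$ are independent.

Let $\xi$ be a finite window of $U$, and put $\xi^{(n)}=(\xi\circ S^{nj})_{j\in\mathbb Z}$. Write $h_n$ for entropy with respect to $S^n$, and $\operatorname{Ent}$ for Shannon entropy. We have $h_n(V\mid\xi^{(n)})\ge h_n(V\mid U)=h_n(V)$. By the chain rule,
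$$\operatorname{Ent}(\xi\mid V)\ge h_n(\xi^{(n)}\mid V)=h_n(\xi^{(n)}).$$
Approximating $\xi$ by a function of finitely many of the i.i.d. symbols shows that the right side tends to $\operatorname{Ent}(\xi)$. So every window of $U$ is independent of $V$.

(a) A basis has joint entropy rate $rH$, so subadditivity is tight. Hence each member has rate $H$ and is independent of the list of the others.

(b) Write the basis as $(B',B'')$. Then $kH=h(B')\le h(V)\le kH$, and $h(V,B'')=rH=h(V)+h(B'')$. So $B''$ is independent of $V$, and therefore of $(B',V)$. Since $(B',B'')\to V$, rule (1) applies. ∎

**Lemma 3.** *Let $X=(X_0,\ldots,X_n)$ be as above, with $n\ge2$. Let $Y,Y_0,\ldots,Y_n$ be admissible processes such that*
$$X_{-i}\to Y_i,\qquad (Y,Y_i)\to X_i\qquad(0\le i\le n).$$
*Then there are a compact group $G$, an automorphism $\theta$ of $G$, and Haar-distributed variables $\tilde X_i\leftrightarrow X_i$ in $G$ such that*
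$$Y\leftrightarrow\sum_j\tilde X_j,\qquad Y_i\leftrightarrow\sum_{j\ne i}\tilde X_j .$$
*The shift acts on each $\tilde X_i$ by an affine map with linear part $\theta$.*

*Proof.* Write $Y=F(X)$. For each $j$, the list $(Y,X_{-j})$ is a basis.

*Step 1: substitution.* Let $X'$ be an independent copy of $X$. Let $Y^i$ be the value of $F$ when $X_i$ is replaced by $X_i'$. This replacement leaves $Y_i$ unchanged, so $(Y^i,Y_i)\to X_i'$.

Apply Lemma 2 to the enlarged list $(X,X_i')$. The processes $Y,X_i,X_i'$ belong to the basis $(Y,X_{-j},X_i')$ for any $j\neq i$. They are determined by the three admissible processes $Y,Y^i,Y_i$. Hence
$$
(Y,X_i,X_i')\to Y^i. \tag{2}
$$

*Step 2: a compact group.* Let $\Omega_0$ and $\Omega$ be the sequence spaces of $X_0$ and $Y$, with their laws. Let $\Gamma$ be the Polish group of measure automorphisms of $\Omega$, with the weak topology. Maps are identified modulo null sets, and we use jointly Borel versions when applying Fubini's theorem.

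Since $(Y,X_{-0})$ is a basis, the random map
$$P=F(\,\cdot\,,X_1,\ldots,X_n):\Omega_0\to\Omega$$
is almost surely a measure isomorphism. Fixing one such isomorphism identifies the space of all of them with $\Gamma$. Let $\lambda$ be the law of $P$, and put
$$G=\{g\in\Gamma: g\lambda=\lambda\}.$$
This is a closed subgroup. It is compact by the usual argument for idempotent measures [24]: if $C\subseteq\Gamma$ is compact and $\lambda(C)>\frac12$, then $gC$ meets $C$ for each $g\in G$, so $G\subseteq CC^{-1}$.

Relation (2) with $i=0$ gives $(Y,X_0)\to P$. The basis $(Y,X_{-j})$ then shows that
$$
P\text{ is independent of }(X_k)_{k\ne0,j}\qquad\text{for each }j\ge1. \tag{3}
$$
As $n\ge2$, it follows that $P$ is independent of each single $X_i$.

For $i\ge1$, let $P^i$ be $P$ with $X_i$ replaced by $X_i'$. By (2), $T_i=P^iP^{-1}$ is a function of $(X_i,X_i')$ alone. Conditionally on $(X_i,X_i')$, both $P$ and $P^i$ have law $\lambda$. Hence $T_i\in G$ almost surely.

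Replace $X_1,\ldots,X_n$ by their copies one at a time, and call the resulting map $P'$. Then
$$
P'=T_n\cdots T_1P, \tag{4}
$$
and the same holds for any other order of the factors. Since $P$ and $P'$ are independent, $\lambda$ is carried by a single coset $GP_0$. By invariance, $P=\gamma P_0$ with $\gamma$ Haar-distributed in $G$.

By (3), $P$ and $P^i$ are independent with law $\lambda$ conditionally on $(X_k)_{k\ne0,i}$. So $T_i$ is Haar-distributed. The variables $T_1$ and $T_2$ are independent, and they commute almost surely because the order in (4) is irrelevant. By continuity $G$ is abelian. We now write it additively.

*Step 3: coordinates.* We have $Y=\gamma P_0(X_0)$, with $\gamma$ independent of $X_0$. If $f$ is a $G$-invariant function on $\Omega$, then $f(Y)=f(P_0X_0)$. Since $Y$ is independent of $X_0$, the function $f$ is constant. So $G$ acts ergodically, and the map $\psi$ of (C) satisfies
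$$\psi(Y)=\gamma+\psi(P_0X_0).$$
Fixing a typical value of $X'$ in (4) expresses $\gamma$ as a sum of functions of the individual processes $X_1,\ldots,X_n$. Thus $\psi(Y)=\sum_i\tilde X_i$ with $X_i\to\tilde X_i$.

Since $\psi(Y)$ is Haar-distributed and independent of $X_{-i}$, each $\tilde X_i$ is Haar-distributed. Also $(\tilde X_i,X_{-i})\to(Y,X_{-i})\to X_i$. So $\tilde X_i\to X_i$ by (1).

Put $\sigma_i=\sum_{j\ne i}\tilde X_j$. Lemma 2(b) gives $(Y,X_i)\to Y_i$, so $(\sigma_i,X_i)\to Y_i$. Conversely, $(Y_i,Y)\to\sigma_i$. Each of $X_i$ and $Y$ is independent of $X_{-i}$, which determines $(\sigma_i,Y_i)$. Two applications of (1) give $Y_i\leftrightarrow\sigma_i$.

*Step 4: the shift.* Shifting $X$ replaces $P$ by $SPS^{-1}$, so this operation preserves $\lambda$. Hence $\theta(g)=SgS^{-1}$ is a continuous automorphism of $G$. The function $y\mapsto\psi(Sy)-\theta\psi(y)$ is $G$-invariant, and hence constant. Therefore
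$$\sum_i\big(\tilde X_i\circ S-\theta\tilde X_i\big)$$
is constant. Its terms are independent, so each of them is constant. ∎

## IV. Generalized Fano Network

The network $\mathcal F_q$ of [4] has sources $a$, $b=(b_1,\ldots,b_{q-1})$ and $c$. We write $w,y,x,z,u$ for the processes on its edges $(u_1,u_3)$, $(u_2,u_4)$, $(u_5,u_7)$, $(u_6,u_8)$, $(u_9,u_{10})$. Its other coding edges carry $e_1,\ldots,e_{q-1}$. The topology imposes
$$
\begin{gathered}
(a,b)\to w,\qquad (b,c)\to y,\qquad (w,y)\to x,\\
(w,c)\to z,\qquad (x,z)\to u,\qquad (y,b_{-i})\to e_i .
\end{gathered}
$$
The terminals require
$$
\begin{gathered}
(a,x)\to c,\qquad (u,b_{-i})\to b_i,\\
(e_i,b_i)\to c,\qquad (z,e_1,\ldots,e_{q-1})\to a .
\end{gathered}
$$
In our solutions all remaining edges simply forward their input. We first locate the configuration of Lemma 3 inside this network.

**Lemma 4.** *In a stationary solution of $\mathcal F_q$, the hypotheses of Lemma 3 hold with*
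$$(X_0,X_1,X_2)=(c,u,x),\qquad Y=w,\qquad (Y_0,Y_1,Y_2)=(z,a,y).$$
*Moreover, $b\to u$ and $(b_i,c)\to e_i$. The processes $x,b_1,\ldots,b_{q-1},c$ are independent, and $u$ is independent of $b_{-i}$ for each $i$.*

*Proof.* The relations above give $(y,b)\to c$ and $(z,b,c)\to a$. Applying Lemma 2(b) to the basis of sources and the first three types of terminal gives
$$(a,c)\to x,\qquad b\to u,\qquad (b_i,c)\to e_i .$$
We now find four more bases and apply Lemma 2(b) to each.

1. The list $(c,x,w,b_{-1})$ determines $z,u,b_1,a$ in turn, so it is a basis. From $(w,y)\to(w,x)$ we get $(w,x)\to y$. From $(a,x)\to(c,x)$ we get $(c,x)\to a$.
2. The list $(u,x,w,b_{-1})$ determines $b_1,y,c$ in turn, so it is a basis by 1. From $(z,x)\to(u,x)$ we get $(u,x)\to z$.
3. The list $(z,x,w,b_{-1})$ determines $u$, so it is a basis by 2. From $(w,c)\to(w,z)$ we get $(w,z)\to c$.
4. The list $(c,u,x,b_{-1})$ determines $b_1$ and $a$, so it is a basis. In particular $c,u,x$ are independent, each of rate $H$. From $(c,w,x)\to(c,u,x)$ we get $(c,u,x)\to w$.

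The lists $(x,b,c)$ and $(a,u,b_{-i},c)$ are also bases. This proves the remaining independence statements.

Two relations are left. First, $(w,a,c)\to(x,z)\to u$, and $c$ is independent of $(a,b)$, which determines $(w,a,u)$. So $(w,a)\to u$ by (1). Second, $(c,u,x)\to(w,x)\to y$, and $x$ is independent of $(b,c)$, which determines $(c,u,y)$. So $(c,u)\to y$ by (1). ∎

**Theorem 5.** *Let $q=p_1^{r_1}\cdots p_l^{r_l}$, with all $r_i\ge1$. For i.i.d. finite-alphabet sources of entropy $H>0$, the network $\mathcal F_q$ has a stationary solution if and only if $e^H$ is an integer whose prime factors belong to $\{p_1,\ldots,p_l\}$.*

*Proof.* Suppose that there is a stationary solution. Lemmas 3 and 4 give a compact group $G$ and Haar-distributed variables $\tilde c\leftrightarrow c$, $\tilde u\leftrightarrow u$, $\tilde x\leftrightarrow x$ such that
$$
y\leftrightarrow\tilde c+\tilde u,\qquad z\leftrightarrow\tilde u+\tilde x,\qquad a\leftrightarrow\tilde c+\tilde x. \tag{5}
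$$
The shift acts on $\tilde c$ by an affine map of entropy $H$. By Lemma 1(a), it suffices to show that $qG=0$.

Write $\tilde u=\Phi(b)$, and fix $i$. The process $e_i$ is a function of $(b_i,c)$. It is also a function of $(b_{-i},\tilde c+\Phi(b))$. By Fubini's theorem we may fix a value $b^*_{-i}$ for which these two expressions agree for almost all $(b_i,c)$. Since $u$ is independent of $b_{-i}$, we may also arrange that $\beta_i=\Phi(b_i,b_{-i}^*)$ is Haar-distributed. Putting $s_i=\tilde c+\beta_i$, we obtain $s_i\to e_i$.

Conversely, $(e_i,b_i)\to(c,b_i)\to s_i$. The source $b_i$ is independent of $s_i$, and hence of $(e_i,s_i)$. So $e_i\to s_i$ by (1). It follows that $(b_{-i},\tilde c+\tilde u)$ determines $s_i$, and therefore determines $\tilde u-\beta_i$. Since $\tilde c+\tilde u$ is independent of $b$, rule (1) gives $b_{-i}\to\tilde u-\beta_i$.

Thus $\tilde u-\sum_j\beta_j$ is a function of $b_{-i}$ for every $i$. The $b_j$ are independent, so it is a constant $g_0$.

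By (5) and the last terminal, the list $L=(\tilde u+\tilde x,s_1,\ldots,s_{q-1})$ determines $\tilde c+\tilde x$. Hence $L$ determines
$$(\tilde c+\tilde x)-(\tilde u+\tilde x)+\sum_{i=1}^{q-1}s_i=q\tilde c-g_0 .$$
But $\tilde x,\beta_1,\ldots,\beta_{q-1},\tilde c$ are independent and Haar-distributed, so $L$ is independent of $\tilde c$. Therefore $q\tilde c$ is almost surely constant. By continuity, $qG=0$.

Conversely, let $e^H=\prod_ip_i^{k_i}$. Put $K=\prod_i(\mathbb Z/p_i\mathbb Z)^{k_i}$, and let $\theta$ be the shift on $G=K^{\mathbb Z}$. It is ergodic with entropy $H$. Use on $G$ the code of [4]:
$$
\begin{gathered}
w=a+\sum_ib_i,\qquad y=\sum_ib_i+c,\qquad x=w-y,\\
z=w-c,\qquad u=z-x=\sum_ib_i,\qquad e_i=b_i+c .
\end{gathered}
$$
Every edge is Haar-distributed. The last terminal computes $z-\sum_ie_i=a-qc=a$, and the other terminals decode by subtraction. By (A), this gives a stationary solution. ∎

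For example, the five-letter source $(\frac12,\frac18,\frac18,\frac18,\frac18)$ has $e^H=4$, and so can be carried exactly when $q$ is even. The disjoint union of $\mathcal F_2$ and $\mathcal F_3$ has no stationary solution for any $\pi$ of positive entropy.

## V. Generalized non-Fano Network

The network $\mathcal N_q$ has $q+1$ sources, which we denote by $X_0,\ldots,X_q$; in [4] they are $a,b_1,\ldots,b_q$. One edge $Y$ is formed from all the sources. For each $i$, an edge $Y_i$ is formed from $X_{-i}$, and a terminal receives $(Y,Y_i)$ and demands $X_i$. A last terminal receives $Y_0,\ldots,Y_q$ and demands $X_0$.

**Theorem 6.** *Let $q\ge2$. For i.i.d. finite-alphabet sources of entropy $H>0$, the network $\mathcal N_q$ has a stationary solution if and only if $H\in\mathcal M$.*

*Proof.* A stationary solution satisfies the hypotheses of Lemma 3 with $n=q$. So the source is isomorphic to an affine map of a compact group, and $H\in\mathcal M$ by Lemma 1(a).

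Conversely, let $H\in\mathcal M$, and take the group and automorphism of Lemma 1(b). Use the code
$$Y=\sum_jX_j,\qquad Y_i=\sum_{j\ne i}X_j .$$
Every edge is Haar-distributed. The terminals compute $X_i=Y-Y_i$ and
$$X_0=q^{-1}\Big(\sum_{i=1}^qY_i-(q-1)Y_0\Big).$$
All these operations commute with $\theta$, so (A) gives a stationary solution. ∎

Since $\log k=m(t-k)$, the network $\mathcal N_q$ carries the uniform source on every alphabet, including the alphabets excluded for block codes in [8]. Together with Theorem 5, this shows that the union of the Fano and non-Fano networks has a stationary solution with uniform binary sources and binary edges. By [7], that union has no block solution over any alphabet.

**Theorem 7.** *For each $q\ge2$, the following are equivalent.*

1. *$\mathcal N_q$ has a stationary solution for $\pi=(\frac12,\frac14,\frac14)$.*
2. *$\mathcal N_q$ has a stationary solution for every finite distribution $\pi$ of positive entropy.*
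3. *Lehmer's conjecture is false.*

*If Lehmer's conjecture is true, then $\mathcal N_q$ has a stationary solution exactly when $H=m(f)$ for some $f\in\mathbb Z[t]$.*

*Proof.* The distribution $(\frac12,\frac14,\frac14)$ has entropy $\frac32\log2$. Apply Theorem 6 and Lemma 1(c). ∎

## VI. A Network with Binary Sources and Edges

Theorem 7 uses a non-uniform source. We now enlarge the non-Fano network so that the same question arises for uniform bits. The network $\mathcal L$ has eight sources $X_1,X_2,X_3,X_4,X_1',X_2',Z_1,Z_2$, and consists of three parts.

1. The first part is the M-network [11]. Edges $E_1,E_2$ are formed from $(X_1,X_2)$, and edges $E_3,E_4$ from $(X_3,X_4)$. For each $i\in\{1,2\}$ and $j\in\{3,4\}$, an edge $D_{ij}$ is formed from $(E_2,E_3)$. A terminal receives $(E_1,E_4,D_{ij})$ and demands $X_i$ and $X_j$.
2. For $k=1,2$ there is a copy of $\mathcal N_2$ with sources $X_k,X_k',Z_k$. Its edge formed from all three sources is denoted by $W_k$.
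3. An edge $U$ is formed from $(E_1,X_1',X_2')$, and an edge $V$ from $(X_1,X_2,X_1',X_2')$. A terminal receives $(U,V,W_1,W_2)$ and demands $Z_1$ and $Z_2$.

The first part forces a fractional entropy, by the computation of [3]. The other two parts force this number to be the entropy of a group automorphism.

**Lemma 8.** *If $\mathcal L$ has a stationary solution for sources of entropy $H$, then $\frac32H\in\mathcal M$.*

*Proof.* The edges $E_1,\ldots,E_4$ determine $X_1,\ldots,X_4$, so each has rate $H$. Independence and decoding give
$$h(E_1,X_i)+h(E_4,X_j)\le h(E_1,E_4,D_{ij})\le3H$$
for all four pairs $(i,j)$. Submodularity gives
$$h(E_1,X_1)+h(E_1,X_2)\ge h(E_1)+h(X_1,X_2)=3H,$$
and likewise for $E_4$. Summing shows that all these inequalities are tight. Hence
$$
h(E_1,X_1)=\tfrac32H. \tag{6}
$$

Apply Lemma 3 to the two copies of $\mathcal N_2$. This gives groups $G_k$, automorphisms $\theta_k$, and coordinates with $W_k\leftrightarrow\tilde X_k+\tilde X_k'+\tilde Z_k$. Put
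$$G=G_1\times G_2,\quad\theta=\theta_1\times\theta_2,\quad\xi=(\tilde X_1,\tilde X_2),\quad\xi'=(\tilde X_1',\tilde X_2').$$

The processes $W_1,W_2,Z_1,Z_2$ belong to the basis obtained from the eight sources by replacing $X_1,X_2$ with $W_1,W_2$. They are determined by $U,V,W_1,W_2$. By Lemma 2(b), $h(U)=H$ and $(W_1,W_2,Z_1,Z_2)\to U$. Thus $(\xi+\xi',Z_1,Z_2)\to U$. The pair $(Z_1,Z_2)$ is independent of $(\xi+\xi',U)$. So (1) gives $U=f(\xi+\xi')$ for a Borel function $f$.

The topology also gives $(E_1,\xi')\to U$, and $\xi'$ is independent of $(\xi,E_1)$. Hence $E_1\to f(\xi+g)$ for almost every $g\in G$. Translation is continuous in measure, so this holds for every $g$.

Let $\mathcal A$ be the $\sigma$-algebra on $G$ generated by all translates of $f$, modulo null sets. The space $L^2(\mathcal A)$ is translation-invariant, so it is spanned by the characters that it contains. These characters form a subgroup $\Lambda$ of $\widehat G$. Since $U$ is a stationary coding, the $\sigma$-algebra generated by $f$ is invariant under the affine map by which the shift acts on $\xi+\xi'$. The linear part of that map is $\theta$. Hence $\mathcal A$ is $\theta$-invariant, and $\Lambda$ is a submodule.

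Let $\rho:G\to\widehat\Lambda$ be the quotient map. We have shown that
$$\rho(\xi+\xi')\to U,\qquad E_1\to\rho(\xi).$$
The shift acts on $\rho(\xi+\xi')$ and on $\rho(\xi)$ by affine maps with the same linear part. By Lemma 1(a), both have entropy $h(\Lambda)$. Therefore
$$H=h(U)\le h(\Lambda)\le h(E_1)=H,$$
and so $h(E_1\mid\rho(\xi))=0$. It follows that $h(E_1,X_1)=h(\rho(\xi),\tilde X_1)$.

The pair $(\rho(\xi),\tilde X_1)$ is equivalent to the image of $\xi$ in the dual of the submodule $\Lambda+\widehat{G_1}$. The shift acts on this image by an affine map. Lemma 1(a) and (6) now give $\frac32H\in\mathcal M$. ∎

**Theorem 9.** *Let the sources of $\mathcal L$ be uniform binary i.i.d. processes, and let each edge carry one bit per unit time. Then $\mathcal L$ has a stationary solution if and only if Lehmer's conjecture is false.*

*Proof.* If there is a solution, Lemma 8 gives $\frac32\log2\in\mathcal M$. By Lemma 1(c), the conjecture is false.

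Conversely, suppose that it is false. Lemma 1(b) and (c) give an ergodic automorphism of entropy $\frac12\log2$ on a compact group $K$ on which $2$ is invertible. The product automorphism of $K\times K$ is ergodic with entropy $\log2$. By (A), we may regard each source $X$ as a Haar-distributed pair $(X^+,X^-)\in K\times K$.

On the two copies of $\mathcal N_2$ use the code of Theorem 6. On the M-network use
$$
\begin{gathered}
E_1=(X_1^+,X_2^+),\qquad E_2=(X_1^-,X_2^-),\\
E_3=(X_3^-,X_4^-),\qquad E_4=(X_3^+,X_4^+),\qquad D_{ij}=(X_i^-,X_j^-).
\end{gathered}
$$
Each of its terminals receives both halves of each source that it demands. Finally put
$$
\begin{aligned}
U&=\big((X_1+X_1')^+,\,(X_2+X_2')^+\big),\\
V&=\big((X_1+X_1')^-,\,(X_2+X_2')^-\big).
\end{aligned}
$$
The edge $U$ can be computed from $E_1,X_1',X_2'$. The last terminal obtains $X_k+X_k'$ from $(U,V)$ and computes $Z_k=W_k-(X_k+X_k')$. Every edge is Haar-distributed in $K\times K$, so the inverse isomorphism turns it into a uniform binary process. ∎

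## VII. Conclusion

We have characterized the i.i.d. sources that the generalized Fano and non-Fano networks carry by stationary codes, with zero error and with no excess entropy on any edge. The generalized Fano network requires $e^H$ to be a product of the given primes. The generalized non-Fano network requires $H$ to be a sum of logarithmic Mahler measures, whatever the primes are. We have also given an explicit binary network whose stationary solvability is equivalent to the failure of Lehmer's conjecture, which to our knowledge remains open. The codes constructed here come from isomorphism theorems, and we make no claim about their delay or complexity.
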